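\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\QIF}{\mathrm{QIF}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\inc}{\mathrm{inc}}
\newcommand{\reset}{\mathrm{reset}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\guess}{\mathrm{guess}}
\newcommand{\Mul}{\mathrm{Mul}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Gap}{\mathrm{GapRate}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\lo}{\mathit{lo}}

\begin{document}
\title{Dynamic Leakage Rates of Interactive Recursive Programs
{\it \\ \large Inapproximability and the Values of Mean-Payoff Pushdown Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dynamic Leakage Rates of Interactive Recursive Programs}
\institute{}
\maketitle

\begin{abstract}
Dynamic leakage measures what one run of a program reveals about its secret.
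It is computable for terminating deterministic Boolean programs, even with
recursion. We ask whether it can be kept within a budget when a recursive
Boolean program reads secret bits forever and interacts with an attacker.
The \emph{rate} of such a program is the best bound on the long-run leaked
fraction of the secret that a monitor, seeing only public events, can
guarantee on all runs.

We determine the possible rates of \emph{transparent} programs, which print or
discard each secret bit as soon as they read it. They are exactly the numbers
in $[0,1]$ that are the limit superior of a computable sequence of rationals.
The same holds for the values of mean-payoff pushdown games with weights $0$
and $1$ and limit superior payoff. For every rational $0<\epsilon<1/2$,
distinguishing a rate or value of at least $1-\epsilon$ from one of at most
$\epsilon$ is $\Pi^0_2$-complete, and one fixed program has a rate that is not
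computable even with an oracle for the halting problem. We also show that the
same gap is undecidable without any monitor, for recursive programs that store
secret data but never branch on it.

\keywords{Quantitative information flow \and Dynamic leakage \and Monitor
\and Mean-payoff pushdown game.}
\end{abstract}

\section{Introduction}

Most useful programs violate non-interference \cite{GM82}, and quantitative
information flow (QIF) \cite{Sm09} asks by how much. Static measures of QIF
aggregate over all runs, so they can hide a rare run that gives the secret
away. Bielova \cite{Bi16} therefore called for a measure of the leakage of a
single run. Chu, Hashimoto and Seki \cite{CHS19} proposed two such measures of
\emph{dynamic leakage} and analyzed the cost of computing them for loop-free,
while and recursive Boolean programs. For deterministic recursive programs,
they showed the problem to be EXPTIME-complete.

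One measures a run in order to act on the result. A controller that reacts to
the leakage already appears in \cite{CHS19}, where the measure is required to be
independent of the secret so that the reaction opens no side channel. This
leads to two questions about a program that keeps running. Can we verify that
no run leaks more than a given fraction of the secret? And how small can a
controller, which we call a \emph{monitor}, make that fraction?

\begin{example}\label{ex:1}
Let \textsf{release} read a fresh secret bit and print it, and let
\textsf{withhold} read a fresh secret bit and print $0$. The main procedure
repeats ``\textsf{withhold}; \textit{Serve}'' forever, where \textit{Serve} is
\begin{quote}
$A\gets$ attacker;\\
if $A$ then\\
\hspace*{1em} $B\gets$ monitor;\\
\hspace*{1em} if $B$ then \textsf{release} else \textsf{withhold} end;\\
\hspace*{1em} \textit{Serve};\\
\hspace*{1em} if $B$ then \textsf{withhold} else \textsf{release} end\\
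end
\end{quote}
\end{example}
Each request costs one secret bit. The monitor decides whether it is released
at once or after the nested requests. If the monitor always releases at once,
an attacker who nests forever learns almost everything. If it always postpones,
at most half of the bits are ever known. No monitor does better in the long
run, because a completed nest of depth $n$ releases $n$ of $2n+1$ bits.
We say that the \emph{rate} of this program is $1/2$.

We call a program \emph{transparent} if, as in this example, it touches the
secret only through \textsf{release} and \textsf{withhold}. This is the most
favorable setting for a monitor: it knows the whole state of the program, and
it obtains the dynamic leakage by counting. We show that the rate cannot be
approximated even here. Our results concern deterministic recursive Boolean
programs in which every execution reads infinitely many secret bits.
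\begin{itemize}
\item The rates of transparent programs are exactly the numbers in $[0,1]$ of
the form $\limsup_i\rho_i$ with $(\rho_i)$ a computable sequence of rationals.
These are also exactly the values of mean-payoff pushdown games with weights
$0$ and $1$ and limit superior payoff (Theorems~\ref{th:upper}
and~\ref{th:real}).
\item For every rational $0<\epsilon<1/2$, distinguishing transparent programs
of rate at least $1-\epsilon$ from those of rate at most $\epsilon$ is
$\Pi^0_2$-complete. One fixed program has a rate that is not computable even
with a halting oracle (Corollary~\ref{co:main}).
\item The same gap is undecidable without a monitor if the program may store
secret data. This holds even if it never branches on that data and its static
leakage is at most an $\epsilon$ fraction of the secret
(Theorem~\ref{th:ct}).
\end{itemize}
Since all our programs are deterministic, the results hold for both measures of
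\cite{CHS19}, and for every other measure that gives an observation $o$ of a
deterministic program the leakage $-\log p(o)$.
\medskip\par\noindent
{\bf Related work}
Further \textit{measures for a single run} include pointwise maximal leakage
\cite{SCOS} and the measure of Soares et al.\ \cite{SAF25}. The
\textit{complexity of QIF} for Boolean programs with finite input was studied
by Yasuoka and Terauchi \cite{YT11} and, with recursion, by Chadha and Ummels
\cite{CU12}. For \textit{unbounded interaction}, Mestel \cite{Me19} studied the
growth of static leakage in finite-state systems. Asarin et al.\ \cite{ACD16}
suggested entropy games on finite arenas as a model of a policy that minimizes
information flow.

\textit{Mean-payoff games} on finite graphs have computable rational values
\cite{EM79,ZP96}, and parity games on pushdown graphs are decidable
\cite{Wa01}. The closest work to ours is that of Chatterjee and Velner
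\cite{CV17}. They solve one-player mean-payoff pushdown games in polynomial time
and prove that the exact threshold problem for two players is undecidable; see
\cite{AAH14} for energy objectives. Their reduction starts from universality of
weighted automata over the tropical semiring and provides no gap. Indeed, the
length-normalized values of such automata can be approximated
\cite{CD13,DGM17}. To our knowledge, it was not known whether values of
mean-payoff pushdown games can be approximated, nor which numbers they are.

\textit{Inapproximability} is known for probabilistic automata
\cite{CL89,MHC03}. It has been transferred to recursive Markov decision
processes \cite{EY15}, which have random moves, and to weighted timed games
\cite{GO24}, which have real-valued clocks. Our games have neither.

We borrow several ideas. Writing a word on the stack and evaluating it while
popping comes from \cite{CV17,EY15}. Accumulating an exponentially small
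advantage by repetition goes back to \cite{Fr81,CL89}. Replacing a coin by a
bet is the principle of game-theoretic probability \cite{SV01}. The summaries in
our upper bound are those of \cite{Wa01,Se03}, and the class of limits superior
of computable sequences was studied in \cite{ZW01}.
\medskip\par\noindent
{\bf Structure of the paper:}
Section~\ref{sec:notion} defines the rate. Section~\ref{sec:results} gives the
program model, states the results and proves Theorems~\ref{th:upper}
and~\ref{th:ct}. Section~\ref{sec:real} contains the main construction, and
Section~\ref{sec:concl} concludes.

\section{A Long-Run Notion of Dynamic Leakage}\label{sec:notion}

Let $P$ be a deterministic program whose secret is a stream of independent
uniform bits. An execution of $P$ produces four kinds of public \emph{events}:
the reading of a secret bit (without its value), an input bit from the attacker,
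an input bit from the monitor, and an output bit. The sequence of events of an
execution is a \emph{trace}, and a finite prefix of a trace is a
\emph{history}. We write $|h|$ for the number of secret bits read in a history
$h$. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] Every execution reads infinitely many secret bits.
\end{itemize}

The pre-image $\pre_P(h)$ is the set of $s\in\{0,1\}^{|h|}$ such that the trace
of $P$ begins with $h$ when the secret begins with $s$ and the inputs are those
recorded in $h$. With logarithms to base 2, the dynamic leakage of $h$ is
\begin{equation}\label{eq:qif}
\QIF(h)=\log\frac{2^{|h|}}{|\pre_P(h)|}.
\end{equation}
By Theorem~1 of \cite{CHS19}, this is the common value of the measures QIF1 and
QIF2 of that paper and of the belief-based measure. Clearly
$0\le\QIF(h)\le|h|$.

A \emph{monitor} is any function $\mu$ from histories to bits. A trace
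\emph{follows} $\mu$ if each monitor input in it equals $\mu(h)$, where $h$ is
the history before that input. The decisions of a monitor therefore tell the
attacker nothing new. Let $\tau_n$ denote the first $n$ events of a trace
$\tau$. The \emph{rate} of $P$ is
\begin{equation}\label{eq:rate}
\rate(P)=\inf_{\mu}\ \sup_{\tau\text{ follows }\mu}\
\limsup_{n\to\infty}\frac{\QIF(\tau_n)}{|\tau_n|}\ \in[0,1].
\end{equation}
If $P$ never consults the monitor, this is the long-run fraction of the secret
leaked in the worst case.

\section{Computability Results}\label{sec:results}

\subsection{Program model}

We take the recursive Boolean programs of \cite{CHS19}, omit probabilistic
choice, and add one command for each kind of event:
\begin{eqnarray*}
c&::=&\mbox{skip}\mid X\gets e\mid c;c\mid\pi(\vec e;\vec X)
 \mid\mbox{if }e\mbox{ then }c\mbox{ else }c\mbox{ end}
 \mid\mbox{while }e\mbox{ do }c\mbox{ end}\\
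&&\mid X\gets\mbox{secret}\mid X\gets\mbox{attacker}
 \mid X\gets\mbox{monitor}\mid\mbox{output }e.
\end{eqnarray*}
Here $e$ is a Boolean expression, and $\pi(\vec e;\vec X)$ calls the procedure
$\pi$ with arguments $\vec e$ and stores its results in $\vec X$.

A program is \emph{constant-time} if its variables can be divided into public
and private ones so that secret bits are read into private variables, while all
guards, and all values assigned or passed to public variables, mention only
public variables. A program is \emph{transparent} if it reads secrets and
produces outputs only through
\[
\textsf{release}\equiv(X\gets\mbox{secret};\ \mbox{output }X),\qquad
\textsf{withhold}\equiv(X\gets\mbox{secret};\ \mbox{output }0),
\]
where $X$ is used nowhere else. A transparent program is constant-time, and
$\QIF(h)$ is the number of \textsf{release} commands completed in $h$.

A \emph{pushdown arena} has finitely many control states, each owned by Max or
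by Min, a finite stack alphabet with a bottom symbol $\bot$, and finitely many
moves. A move applies to a control state and a top symbol. It sets the control
state, and it pushes one symbol, pops one, or leaves the stack unchanged. Some
move applies to each such pair, and $\bot$ is never pushed or popped. Plays
start in a given state $q_0$ with stack $\bot$, and the owner of the current
state chooses the move. Strategies may depend on the whole play so far.

A \emph{mean-payoff pushdown game} $\mathcal G$, or simply a \emph{game}, is an
arena in which each move has weight $0$ or $1$. Its value is
\[
\val(\mathcal G)=\inf_{\text{strategies of Min}}\ \sup_{\text{plays}}\
\limsup_{n\to\infty}\frac{w_1+\dots+w_n}{n},
\]
where $w_1,w_2,\dots$ are the weights of a play consistent with the strategy.

\begin{proposition}\label{pr:game}
From a game $\mathcal G$ one can compute a transparent program $P$ that
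satisfies (A1) and has $\rate(P)=\val(\mathcal G)$.
\end{proposition}
(Proof)
One procedure receives a control state and a stack symbol and runs a loop. In
each iteration it selects an applicable move, using a fixed number of input
bits from the attacker if Max owns the state and from the monitor otherwise. It
executes \textsf{release} for weight $1$ and \textsf{withhold} for weight $0$.
A push is a recursive call, and a pop returns the new control state. The ratio
in (\ref{eq:rate}) differs from the average weight by a term that tends to $0$.
A strategy of Min gives a monitor that ignores the outputs. Conversely, a
monitor gives a strategy that is at least as good if we fix all secret bits to
$0$.
\qed

\subsection{Problem and overview}

For a fixed rational $0<\epsilon<1/2$, the problem $\Gap_\epsilon$ is as
follows.
\begin{quote}
Input: a program $P$ satisfying (A1), with $\rate(P)\le\epsilon$ or
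$\rate(P)\ge1-\epsilon$.\\
Problem: Is $\rate(P)\ge1-\epsilon$?
\end{quote}
Approximating the rate within any fixed error below $1/2$ would solve
$\Gap_\epsilon$ for small $\epsilon$.

A condition is $\Sigma^0_2$ if it has the form $\exists c\,\forall n\,D$ with
$D$ decidable, and it is $\Pi^0_2$ if its negation is $\Sigma^0_2$. The set
$\mathrm{INF}$ of indices of Turing machines that enumerate an infinite set is
$\Pi^0_2$-complete, and so it is undecidable even with a halting oracle
\cite{So87}.

\begin{theorem}\label{th:upper}
For transparent programs $P$ satisfying (A1) and rational $\lambda\in[0,1]$, the
condition $\rate(P)<\lambda$ is $\Sigma^0_2$. From $P$ one can compute an
algorithm that lists rationals $\rho_1,\rho_2,\dots$ with
$\limsup_i\rho_i=\rate(P)$.
\end{theorem}

\begin{theorem}\label{th:real}
Let a rational $0<\epsilon<1/2$ be given, together with an algorithm that lists
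rationals $\rho_1,\rho_2,\dots$ such that $\rho=\limsup_i\rho_i$ lies in
$(\epsilon,1-\epsilon)$. Then one can compute a mean-payoff pushdown game with
weights $0$ and $1$ whose value is $\rho$.
\end{theorem}
Theorem~\ref{th:upper} is proved in Section~\ref{sec:upper} and
Theorem~\ref{th:real} in Section~\ref{sec:real}. Together they give the
following.

\begin{corollary}\label{co:main}
\begin{enumerate}
\item[(1)] A number in $[0,1]$ is the rate of a transparent program satisfying
(A1) if and only if it is the limit superior of a computable sequence of
rationals.
\item[(2)] For every rational $0<\epsilon<1/2$, $\Gap_\epsilon$ is
$\Pi^0_2$-complete for transparent programs.
\item[(3)] Some transparent program satisfying (A1) has a rate that no algorithm
with a halting oracle computes to arbitrary precision.
\end{enumerate}
All three statements also hold for the values of games.
\end{corollary}
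(Proof)
By Proposition~\ref{pr:game}, the upper bounds pass from programs to games and
the lower bounds pass from games to programs.

(1) The values $0$ and $1$ are trivial to obtain. The rest follows from the two
theorems.

(2) Membership follows from Theorem~\ref{th:upper} with $\lambda=1/2$. Given a
Turing machine, put $\rho_i=1-\epsilon$ if it enumerates a new element at step
$i$, and $\rho_i=\epsilon$ otherwise. Theorem~\ref{th:real}, applied with
$\epsilon/2$, reduces $\mathrm{INF}$ to $\Gap_\epsilon$.

(3) Let $\rho=\sum_{j\in\mathrm{INF}}4^{-j-1}$, with indices starting at $0$.
The condition $\rho<\lambda$ is $\Sigma^0_2$, because it is witnessed by finitely
many indices outside $\mathrm{INF}$. By Lemma~\ref{lm:limsup} below and (1),
$\rho$ is a rate and the value of a game. Its base-4 digits are $0$ or $1$, so
approximations to $\rho$ decide $\mathrm{INF}$.
\qed
\medskip

Table~\ref{tbl:1} places these results among the known ones. Another common
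convention defines the value as the limit inferior of the average weight that
Max can guarantee. Exchanging the players and replacing each weight $w$ by $1-w$
shows that those values are exactly the limits inferior in $[0,1]$ of computable
rational sequences, and that their gap problem is undecidable as well.

\begin{table}[h]
\caption{Approximating the value of a mean-payoff game}\label{tbl:1}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
arena & one player & two players\\ \hline
finite graph & computable \cite{ZP96} & computable \cite{EM79,ZP96}\\ \hline
pushdown & computable \cite{CV17} &
gap is $\Pi^0_2$-complete (Corollary~\ref{co:main})\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Upper bound for transparent programs}\label{sec:upper}

Definition (\ref{eq:rate}) quantifies over infinite objects. The next lemma
replaces them by finite certificates.

\begin{lemma}\label{lm:bounded}
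Let the moves of a pushdown arena carry rational labels. Say that Min wins an
infinite play if the partial sums of its labels are bounded above, where the
bound may depend on the play. The condition that Min has a winning strategy is
$\Sigma^0_2$.
\end{lemma}
(Proof)
Consider triples $t=(q,\gamma,R)$ of a state, a stack symbol and a set of
states. The \emph{local game} of $t$ starts in $q$ with the one-symbol stack
$\gamma$. If the stack becomes empty, the game stops, and Min wins if and only
if the state is in $R$. Infinite plays are judged as in the statement. Let $S^*$
be the finite set of triples whose local game Min wins. We must express
$(q_0,\bot,\emptyset)\in S^*$.

Fix a set $S$ of triples. We write stacks with the top on the right. Put
$R_\sigma=R$ for the empty stack $\sigma$, and
\[
R_{\sigma\gamma}=\{p\mid(p,\gamma,R_\sigma)\in S\}.
\]
Call a configuration $(p,\sigma)$ \emph{$R$-covered} if $p\in R_\sigma$. Then
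$(p,\sigma\sigma')$ is $R$-covered if and only if $(p,\sigma')$ is
$R_\sigma$-covered. If $S\subseteq S^*$, Min wins from every $R$-covered
configuration when the exit set is $R$. This follows by induction on the stack:
from $(p,\sigma\gamma)$ she follows a winning strategy for
$(p,\gamma,R_\sigma)$ until $\gamma$ is popped, and a finite prefix does not
affect the winner.

For $t=(q,\gamma,R)$ and an integer $c$, let $\Safe(S,t,c)$ say that Min has a
strategy in the local game of $t$ with the following property. Every finite play
that is consistent with it and contains no $R$-covered configuration ends with a
nonempty stack and has sum at most $c$. By K\"onig's lemma, this holds if and
only if, for every $n$, she can achieve it for plays of length at most $n$. The
latter is decidable for each $n$. We need two facts about a set
$S\subseteq S^*$.

\emph{(i) If $\Safe(S,t,c)$, then $t\in S^*$.}
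Min follows the safe strategy. Either the play goes on forever with sums at most
$c$, or it reaches a covered configuration, from which she wins.

\emph{(ii) If $S\ne S^*$, then $\Safe(S,t',c)$ for some $t'\notin S$ and some
$c$.}
Take $(q,\gamma,R)\in S^*\setminus S$ and a winning strategy for it. Let $T$ be
the tree of finite plays that are consistent with this strategy and contain no
$R$-covered configuration. It contains the play of length $0$. No play in $T$
ends with an empty stack, since the strategy only exits in $R$.

Some $\alpha\in T$ has the property that the sums of its extensions in $T$ are
bounded above. Otherwise, repeated extension would give a consistent infinite
play with unbounded sums. Among the extensions of $\alpha$ in $T$, including
$\alpha$ itself, choose $\alpha'$ whose last configuration $(p,\sigma\gamma')$
has the shortest stack. This configuration is not $R$-covered, so
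$t'=(p,\gamma',R_\sigma)\notin S$. In the local game of $t'$, let Min play as
she would after $\alpha'$. A consistent play without an $R_\sigma$-covered
configuration corresponds to an extension of $\alpha'$ in $T$. Hence its stack
is nonempty and its sum is below a fixed bound. This proves (ii).

By (i) and (ii), $t\in S^*$ if and only if there is a finite sequence
$(t_1,c_1),\dots,(t_k,c_k)$ with $t_k=t$ such that
$\Safe(\{t_1,\dots,t_{j-1}\},t_j,c_j)$ holds for all $j\le k$. This condition is
$\Sigma^0_2$.
\qed
\medskip

The next lemma is known \cite{ZW01}. We include a proof to make its uniformity
explicit.

\begin{lemma}\label{lm:limsup}
From a $\Sigma^0_2$ definition of a set $Z$ of rationals in $[0,1]$, one can
compute an algorithm that lists rationals with limit superior
$\inf(Z\cup\{1\})$.
\end{lemma}
(Proof)
Let $\lambda\in Z$ mean $\exists c\,\forall n\,D(\lambda,c,n)$, and enumerate
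all pairs $(\lambda_j,c_j)$ with $\lambda_j\in[0,1]$. Let $y_{k,n}$ be the least
of $1$ and those $\lambda_j$, $j\le k$, for which $D(\lambda_j,c_j,n')$ holds
for all $n'\le n$. For fixed $k$, this is nondecreasing in $n$ and eventually
equals a constant $y_k$. The $y_k$ are nonincreasing and tend to
$\inf(Z\cup\{1\})$. Run through all pairs $(k,n)$, and list $y_{k,n}$ if $n=0$
or $y_{k,n}\ne y_{k,n-1}$. Each $k$ contributes finitely many terms, none above
$y_k$ and one equal to it.
\qed

\subsubsection*{Proof of Theorem \ref{th:upper}}
View $P$ as a pushdown arena. The control state holds the current procedure
frame, without the variable that receives secret bits, and the stack holds the
suspended frames. Max supplies the attacker's inputs and Min the monitor's.
Monitors correspond to strategies of Min as in Proposition~\ref{pr:game}. Label
\textsf{release} by $1-\lambda$, \textsf{withhold} by $-\lambda$, and all other
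moves by $0$.

Let $Z$ be the set of rationals $\lambda\in[0,1]$ for which Min wins in the
sense of Lemma~\ref{lm:bounded}. By (A1), $\rate(P)<\lambda$ implies
$\lambda\in Z$, and $\lambda\in Z$ implies $\rate(P)\le\lambda$. Thus
$\rate(P)=\inf(Z\cup\{1\})$, and $\rate(P)<\lambda$ holds if and only if some
$\lambda'<\lambda$ is in $Z$. Both claims now follow from the two lemmas.
\qed

\subsection{Constant-time programs without a monitor}

We turn to verification. A probabilistic automaton has finitely many states, an
initial state $q_0$, a set $F$ of accepting states, and a rational stochastic
matrix for each letter. We use the following result \cite{CL89,MHC03}.

\begin{proposition}\label{pr:pa}
Fix a rational $0<\eta<1/2$. No algorithm distinguishes probabilistic automata
that accept some word with probability greater than $1-\eta$ from those that
accept every word with probability at most $\eta$.
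\qed
\end{proposition}

\begin{theorem}\label{th:ct}
For every rational $0<\epsilon<1/2$, $\Gap_\epsilon$ is undecidable for
constant-time recursive programs that never consult the monitor. This remains
true if every history $h$ contains at most $\epsilon|h|$ output bits.
\end{theorem}
For fixed attacker inputs, the last condition bounds the static Shannon and
min-entropy leakage by $\epsilon|h|$. Those measures therefore declare all these
programs safe.
\medskip\par\noindent
(Proof)
Take an automaton as in Proposition~\ref{pr:pa} with $\eta=\epsilon/2$. Let
$b\ge1+1/\eta$ be a common denominator of its transition probabilities. There is
a function $\delta$ such that the successor of state $q$ on letter $a$ is
distributed as $\delta(q,a,j)$ for uniform $j\in\mathbb Z_b$. Put
$\ell=\lceil\log b\rceil$ and $k=\lceil\ell/\eta\rceil$. The program calls
$\mathit{Visit}(q_0)$ forever, where $\mathit{Visit}(q)$ is
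\begin{quote}
read secret bits $S_1,\dots,S_k$;\\
the attacker chooses $a$, which is a letter or the symbol \textit{leaf};\\
if $a=\mathit{leaf}$ then
 output $S_1\wedge(q\notin F\vee(S_2\wedge\dots\wedge S_k))$\\
else\\
\hspace*{1em} $r\gets$ (the binary number $S_1\cdots S_\ell$) mod $b$;\\
\hspace*{1em} $\mathit{Visit}(\delta(q,a,r))$;
 $\mathit{Visit}(\delta(q,a,r+1))$; \dots;
 $\mathit{Visit}(\delta(q,a,r+b-1))$\\
end
\end{quote}
Finite data are encoded by Boolean variables and finite functions by Boolean
expressions. The program is constant-time, satisfies (A1), and prints at most
one bit for every $k$ bits read. The attacker's inputs determine a forest of
calls whose inner nodes are labeled by letters.

Suppose that every word is accepted with probability at most $\eta$. Let $h$ be
a history in which $m$ calls have read all their $k$ bits, so that $|h|\ge km$.
If the shifts $r$ at the inner nodes were independent and uniform in
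$\mathbb Z_b$, the state at a leaf would be distributed as the state of the
automaton after the word on the path to that leaf. Hence some choice of shifts
gives at most $\eta m$ leaves an accepting state. Fix $\ell$ bits at each inner
node to obtain these shifts. At a leaf that has printed $o$, fix $S_1=o$ if its
state is not accepting, and fix all $k$ bits to $o$ otherwise. Every secret with
these bits lies in $\pre_P(h)$. Therefore
\[
\QIF(h)\le\ell m+\eta km\le2\eta|h|,
\]
and the rate is at most $\epsilon$.

Suppose instead that $a_1\cdots a_n$ is accepted with probability $p>1-\eta$.
Let the attacker repeatedly supply the complete $b$-ary tree of depth $n$ with
label $a_j$ at depth $j-1$. The all-one secret makes every output $1$. Whatever
the shift, the children of a node with state $q$ and label $a$ receive the
states $\delta(q,a,j)$, $j\in\mathbb Z_b$, in some order. By induction on the
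depth, exactly $pb^n$ leaves of each tree are accepting under \emph{every}
choice of shifts. Conditioned on the bits at the inner nodes, all outputs of a
tree are thus $1$ with probability at most $2^{-kpb^n}$. A tree has at most
$b^n/(b-1)\le\eta b^n$ inner nodes, so it reads at most $(1+\eta)kb^n$ bits. The
rate is at least $p/(1+\eta)\ge1-\epsilon$.
\qed

\begin{remark}
The least number of accepting leaves of a tree, over all shifts, is computed by
a min-plus tree automaton. The proof shows that its supremum ratio to the number
of leaves equals the supremum of the acceptance probabilities. So the
approximate comparison of distance automata \cite{CD13} does not extend from
words to trees.
\end{remark}

\section{Realizing a Prescribed Rate}\label{sec:real}

This section proves Theorem~\ref{th:real}. For a threshold $\lambda$, the
\emph{surplus} of a finite play with weights $w_1,\dots,w_n$ is
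$\sum_j(w_j-\lambda)$. We need one game in which Max can drive the surplus up
when $\lambda<\rho$, and Min can keep it bounded when $\lambda>\rho$.

In a direct simulation of a counter machine, a false zero test changes the
surplus by a bounded amount. This is negligible against the cost of the elapsed
time, so it creates no gap. We proceed in three steps instead.
Section~\ref{sec:machine} computes with comparisons that are distorted by an
unknown constant factor. Section~\ref{sec:average} lets two players evaluate
weighted averages, with weights that depend on $\lambda$.
Section~\ref{sec:rounds} uses the averages to perform the comparisons. The cost
of time then shows up as the distortion, which the computation can tolerate and
also measure.

\subsection{Comparison machines}\label{sec:machine}

A \emph{comparison machine} has finitely many counters. It is a
nondeterministic finite automaton over the instructions $\inc(c)$, $\reset(c)$
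and $\test(c,d)$, where $c$ and $d$ are counters. Acceptance of a word depends
only on the automaton. A word is executed with all counters initially $0$;
$\inc$ adds one, $\reset$ sets a counter to $0$, and tests change nothing. We
use the name of a counter for its current value.

Given a real $\kappa>0$, an occurrence of $\test(c,d)$ \emph{passes} if
$d>\kappa c$, and it \emph{has margin $B$} if $d\ge\kappa c+B$.

\begin{lemma}\label{lm:machine}
Let rationals $0<\kappa_0<\kappa_1$, an integer $B\ge1$, and an algorithm for a
total function $f:\{1,2,\dots\}\to\{0,1,\dots\}$ be given. One can compute a
comparison machine that accepts only nonempty words and has the following
properties for every $\kappa\in[\kappa_0,\kappa_1]$.
\begin{enumerate}
\item[(a)] If $f(i)\ge\kappa i+B$, it accepts a word of length at least $i$ in
which all tests have margin $B$.
\item[(b)] If only finitely many $i$ satisfy $f(i)>\kappa i$, it accepts only
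finitely many words in which all tests pass.
\end{enumerate}
\end{lemma}
(Proof)
\emph{An exact machine.}
First consider automata over the instructions $\inc(z)$ and ``assert
$z\le z'$''. Call a word \emph{correct} if all its assertions are true. There is
such an automaton, with distinguished counters $z_1$ and $z_2$, whose correct
accepted words are in bijection with the integers $i\ge1$, and whose $i$-th such
word ends with $z_1=i$ and $z_2=f(i)$.

Indeed, the automaton guesses $i$ by repeated increments, simulates a
deterministic counter machine for $f$ \cite{Mi67}, and transfers the result to
$z_2$. A simulated counter is a difference $z^+-z^-$, and a further counter
$z^*$ is kept equal to $z^-+1$. The two branches of a zero test assert
$z^+\le z^-$ and $z^*\le z^+$, respectively.

\emph{Approximate equality.}
Put $\Lambda=\lceil\kappa_1\rceil+B$ and
$K=\lceil\Lambda/\kappa_0\rceil\ge2$. A \emph{variable} $x$ consists of two
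counters $x$ and $\hat x$. Resetting the variable resets both. Incrementing it
increments $x$ once and $\hat x$ exactly $\Lambda$ times. Write $x\preceq y$ for
$\test(x,\hat y)$, and $x\approx y$ for $x\preceq y$ followed by $y\preceq x$.
For all $\kappa\in[\kappa_0,\kappa_1]$:
\begin{itemize}
\item if $x\le y$ and $y\ge1$, then $x\preceq y$ has margin $B$;
\item if $x\preceq y$ passes, then $x<Ky$.
\end{itemize}
In particular, if $x\approx y$ passes, both values are positive and within a
factor $K$ of each other.

\emph{Approximate multiplication.}
Let $\guess(x)$ reset $x$ and increment it any number of times. With auxiliary
variables $Y_1,Y_2,Y_3$, let $\Mul(x,y)$ be
\begin{quote}
$\reset(Y_1)$; $\reset(Y_3)$;\\
repeat any number of times:\\
\hspace*{1em} $\inc(Y_1)$; $\reset(Y_2)$;\\
\hspace*{1em} repeat any number of times: \{ $\inc(Y_2)$; $\inc(Y_3)$ \};\\
\hspace*{1em} $Y_2\approx y$;\\
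$Y_1\approx x$; $\guess(x)$; $x\approx Y_3$.
\end{quote}
If all its tests pass, the new value of $x$ is within a factor $K^3$ of the old
product $xy$, and the number of instructions is bounded in terms of the old
values of $x$ and $y$. If $x,y\ge1$, it can be executed so that the new value is
exactly $xy$ and all tests have margin $B$.

\emph{The machine.}
We represent each counter $z$ of the exact machine by a variable $X_z$ close to
$D^{z+1}$, where $D$ is guessed. The machine has three phases.
\begin{enumerate}
\item Set variables $G$ to $K^9$ and $E$ to $K^4$ by fixed sequences of
increments. Do $\guess(D)$. For each $z$, do $\guess(X_z)$ and $X_z\approx D$.
\item Follow an accepted word of the exact machine. Replace $\inc(z)$ by
``$\inc(z)$; $\Mul(X_z,D)$; $\Mul(E,G)$'', and replace ``assert $z\le z'$'' by
$X_z\preceq X_{z'}$.
\item Finish with $E\approx D$ and $\test(z_1,z_2)$.
\end{enumerate}
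Let $T$ be the number of increments in the word followed in phase 2.

For (a), follow the correct word for $i$, take $D=K^{4+9T}$, and make all other
guesses and all multiplications exact. The last test has margin $B$ by
hypothesis, and all the others have it by construction.

For (b), suppose that all tests pass. The final value of $E$ lies between
$K^{4+6T}$ and $K^{4+12T}$, so
\begin{equation}\label{eq:D}
K^{3+6T}<D<K^{5+12T}.
\end{equation}
At each simulated assertion, every $X_z$ is within a factor $K^{3T+1}$ of
$D^{z+1}$. If an assertion $z\le z'$ were false, then $X_z<KX_{z'}$ would give
$D\le D^{z-z'}<K^{6T+3}$, contrary to (\ref{eq:D}). So the word followed is the
correct word for some $i$, and the last test gives $f(i)>\kappa i$. This leaves
finitely many $i$. Each of them determines $T$ and, by (\ref{eq:D}), bounds $D$.
It therefore bounds all the $X_z$ and the length of every $\guess$ and every
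$\Mul$.
\qed

\subsection{Averaging without chance}\label{sec:average}

From now on, $\lambda$ ranges over $I=[\epsilon,1-\epsilon]$. Put
$M=\lceil2/\epsilon\rceil$ and
\begin{equation}\label{eq:theta}
g=M(1-\lambda)-\lambda,\qquad
\theta=\frac{g}{g+2\lambda},\qquad
\kappa=\frac{\log\theta}{\log(1-\theta)}.
\end{equation}
Then $1\le g\le M$ and $0<\theta<1$, and
\begin{equation}\label{eq:fair}
(1-\theta)g=2\lambda\theta,\qquad(1-\theta)^\kappa=\theta.
\end{equation}
We have $\theta=(M-o)/(M+o)$ with $o=\lambda/(1-\lambda)$, so $\theta$ is
strictly decreasing in $\lambda$. Hence $\kappa=\kappa(\lambda)$ is positive,
continuous and strictly increasing on $I$.

Fix a finite set of \emph{registers}, including $\hi$ and $v$, and an integer
$W\ge1$. An \emph{assignment} has one of the forms
\[
x:=y,\qquad x:=\min(y,z),\qquad x:=\mix(y,z),\qquad x:=x+\mathrm{bonus}.
\]
For a given $\lambda$, a list $\Pi$ of assignments is executed over the reals
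with
\[
\mix(y,z)=(1-\theta)y+\theta z,\qquad\mathrm{bonus}=W(1-\lambda).
\]
The execution has two parameters, an integer $N\ge0$ and a real $L\le0$.
Initially $\hi$ holds $H=gN$ and all other registers hold $L$. We write
$x(\Pi)$ for the final value of register $x$. No register ever falls below $L$.
The execution is \emph{ordered} if $y\le z$ whenever $\mix(y,z)$ is evaluated.

Let $\mathcal L$ be a nonempty regular set of lists. We define a game that
depends on $\mathcal L$, $M$ and $W$, but not on $\lambda$. Moves of weight $1$
are called \emph{paid}. All moves are unpaid unless stated otherwise. To
\emph{pay off} a stack symbol is to make $M$ paid moves, the last of which pops
it. To \emph{drop} a symbol is to pop it by one unpaid move. The game repeats
\emph{episodes}, each of which starts and ends with stack $\bot$ and has four
stages.
\begin{enumerate}
\item Min pushes any number of symbols $\diamond$, each by one paid move. Then
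each of them is removed in $M$ unpaid moves.
\item Max pushes any number $N$ of symbols $\bullet$, one per move.
\item Max pushes a list $\Pi\in\mathcal L$, first assignment first. The finite
control follows an automaton for $\mathcal L$ in which every state can reach
acceptance.
\item The control state holds the name of a register, the \emph{token}, which is
initially $v$. As long as the top symbol is an assignment, it is popped. If its
left-hand side is not the token, nothing else happens. Otherwise:
\begin{itemize}
\item For $x:=y$, the token becomes $y$.
\item For $x:=\min(y,z)$, Min chooses $y$ or $z$ as the token.
\item For $x:=x+\mathrm{bonus}$, $W$ paid moves are made.
\item For $x:=\mix(y,z)$, Max pushes any number $k$ of symbols $\circ$, one per
move. Then Min chooses between two options. Either all $k$ symbols are paid off
and the token becomes $y$, or all are dropped and the token becomes $z$.
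\end{itemize}
When no assignment is left, the symbols $\bullet$ are all paid off if the token
is $\hi$, and all dropped otherwise.
\end{enumerate}
A player may also push forever, in which case the episode never ends.

Some moves neither handle the symbols $\diamond,\bullet,\circ$ nor pay a bonus.
They push and pop assignments, announce choices and switch stages, and we call
them \emph{bookkeeping} moves. They are unpaid. Six for each assignment and six
more for each episode suffice. Put $e=M+6$.

\begin{lemma}\label{lm:eval}
Let $\lambda\in I$, and suppose that Max has chosen $N$ and $\Pi$ in stages 2
and~3.
\begin{enumerate}
\item[(a)] Execute $\Pi$ with $L=-\lambda N$. Min can play stage 4 so that every
prefix of stages 2--4 has surplus at most $\max(0,v(\Pi))$.
\item[(b)] Execute $\Pi$ with $L=-2\lambda N$. If this execution is ordered, Max
can play so that stage 4 ends and stages 2--4 have surplus at least
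$v(\Pi)-e(|\Pi|+1)$.
\end{enumerate}
\end{lemma}
(Proof)
We ignore bookkeeping moves until the end, noting that they only lower the
surplus. A \emph{checkpoint} is a moment of stage 4 at which the next
assignment, or the block of $\bullet$, is about to be processed. At a
checkpoint, let $x$ be the token, $\Pi'$ the prefix of $\Pi$ that is still on
the stack, and $S$ the surplus of stage 4 so far. Put
\[
\Phi=S+x(\Pi').
\]
Initially $\Phi=v(\Pi)$. A copy, a bonus, or an assignment to a register other
than the token leaves $\Phi$ unchanged. At a minimum, Min can keep $\Phi$
unchanged and cannot lower it. At $x:=\mix(y,z)$, let $y$ and $z$ denote the
values before the assignment. Then $\Phi$ changes from $S+\mix(y,z)$ to
\begin{equation}\label{eq:options}
S+y+kg\qquad\mbox{or}\qquad S+z-2\lambda k,
\end{equation}
as Min chooses.

(a) By (\ref{eq:fair}), the average of the two numbers in (\ref{eq:options})
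with weights $1-\theta$ and $\theta$ is $S+\mix(y,z)$. So Min can keep
$\Phi\le v(\Pi)$. At a checkpoint, the surplus since the start of stage 2 is
$S-\lambda N$, and this is at most $\Phi$ because $x(\Pi')\ge L$. If the last
token is $\hi$, the final surplus is $S+gN=\Phi$. Otherwise no paid move follows
the last checkpoint. Between two checkpoints, and after the last one, no unpaid
move follows a paid one. Hence the surplus at other moments of stage 4 obeys the
same bound. In stages 2 and 3 it is at most $0$.

(b) Max chooses $k=\lfloor(z-y)/(g+2\lambda)\rfloor\ge0$. The first number in
(\ref{eq:options}) is then at least $S+\mix(y,z)-g$, and the second is at least
$S+\mix(y,z)$. So each assignment lowers $\Phi$ by at most $M$. The final
surplus of stages 2--4 is $S+gN$ if the last token is $\hi$, and $S-2\lambda N$
otherwise. In both cases it equals $\Phi$. Bookkeeping costs at most
$6(|\Pi|+1)$ more.
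\qed

\subsection{From comparisons to averages}\label{sec:rounds}

\subsubsection*{Constants.}
As $\lambda$ ranges over $I$, $\theta$ ranges over a closed subinterval of
$(0,1)$ with rational endpoints. So we can compute positive integers $J$, $B$
and $C$, in this order, such that for all $\lambda\in I$,
\begin{align}
\theta^{J+1}M&\le(1-\theta)\lambda,\label{eq:J}\\
(1-\theta)^B(M+2)&\le\theta^{J+1}/4,\label{eq:B}\\
\xi:=(1-\theta)^C&\le\theta^2/2.\label{eq:C}
\end{align}
Replace each $\rho_i$ by the nearest point of $I$, which does not change $\rho$.
Compute a nonnegative integer $f(i)$ within $2$ of $i\,\kappa(\rho_i)$. Since
$\kappa$ is continuous and increasing,
\begin{equation}\label{eq:f}
\limsup_{i\to\infty}f(i)/i=\kappa(\rho).
\end{equation}
Let $\mathcal M$ be the machine of Lemma~\ref{lm:machine} for $f$, $B$ and
positive rationals $\kappa_0\le\kappa(\epsilon)$ and
$\kappa_1\ge\kappa(1-\epsilon)$.

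\subsubsection*{Rounds.}
The registers are $\hi,\lo,v,s,t,b,u$, together with $a_c$ and $r_c$ for each
counter $c$ of $\mathcal M$. Each instruction has a \emph{code}:
\[
\begin{array}{l@{\qquad}l}
\reset(c): & r_c:=\lo;\quad a_c:=\hi;\quad
 J\mbox{ times }a_c:=\mix(v,a_c)\\[2pt]
\inc(c): & a_c:=\mix(v,a_c);\quad r_c:=\mix(r_c,v)\\[2pt]
\test(c,d): & s:=\mix(r_d,a_c);\quad t:=\min(t,s).
\end{array}
\]
The \emph{round} of a word accepted by $\mathcal M$ is the following list.
\begin{enumerate}
\item It begins with $t:=\hi$; $b:=v$; $u:=\lo$, followed by the code of
$\reset(c)$ for every counter $c$.
\item For each instruction of the word in turn, it contains the code of that
instruction, then $b:=b+\mathrm{bonus}$, then $C$ times $u:=\mix(u,b)$.
\item It ends with $v:=\min(t,u)$.
\end{enumerate}
The register $t$ stops $v$ from becoming positive in a round with a failed test.
The register $u$ does the same in a round that is too short for the chosen $N$.

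Let $\mathcal L$ be the set of concatenations of zero or more rounds. It is
regular. Compute an integer $\ell$ such that the round of a word of length
$n\ge1$ has at most $\ell n$ assignments; $\ell$ does not depend on $W$.
Finally, put
\begin{equation}\label{eq:W}
A=4(M+2)e\ell,\qquad W=\lceil2(A+1)/\epsilon\rceil.
\end{equation}
Let $\mathcal G$ be the game of Section~\ref{sec:average} for $\mathcal L$, $M$
and $W$.

\begin{lemma}\label{lm:round}
Every execution of a list in $\mathcal L$ is ordered and keeps $L\le v\le H$.
The round of a word of length $n$ replaces $v$ by the minimum of the following
numbers: the number $H$; for each occurrence of $\test(c,d)$, the number
\begin{equation}\label{eq:s}
s=v+\theta^{c+J+1}(H-v)-(1-\theta)^{d+1}(v-L),
\end{equation}
where $c$ and $d$ are the counter values at that test; and a number $u$ with
\begin{equation}\label{eq:u}
v+(A+1)n-\xi^n(v-L)\ \le\ u\ \le\ v+Wn-\xi^n(v-L).
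\end{equation}
\end{lemma}
(Proof)
The registers $\hi$ and $\lo$ never change, and $v$ changes only at the end of a
round. Assume $L\le v\le H$ at the start of a round, as is true initially. The
assignment $a_c:=\mix(v,a_c)$ multiplies $a_c-v$ by $\theta$, and
$r_c:=\mix(r_c,v)$ multiplies $v-r_c$ by $1-\theta$. So between instructions,
\[
a_c=v+\theta^{c+J}(H-v),\qquad r_c=v-(1-\theta)^c(v-L).
\]
This gives (\ref{eq:s}). It also shows that the mixes in the codes are ordered,
since $r_d\le v\le a_c$.

Let $\beta=W(1-\lambda)$. After $j$ instructions, $b=v+j\beta$. Each instruction
replaces $b-u$ by $\xi(b-u+\beta)$. Hence $u\le b$ throughout, so the remaining
mixes are ordered, and at the end
\[
u=v+n\beta-\xi^n(v-L)-\beta(\xi+\xi^2+\dots+\xi^n).
\]
Since $\xi\le1/2$ and $2(A+1)\le\beta\le W$, this implies (\ref{eq:u}). The new
value of $v$ is at most $t\le H$, and it is at least $L$ like every register.
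\qed

\subsubsection*{Proof of Theorem \ref{th:real}}
The construction of $\mathcal G$ is effective. As $\rho$ is an interior point of
$I$, it suffices to prove the following two claims for $\lambda\in I$.

\medskip\noindent
\emph{Claim 1. If $\lambda>\rho$, then $\val(\mathcal G)\le\lambda$.}

Here $\kappa>\kappa(\rho)$. By (\ref{eq:f}) and Lemma~\ref{lm:machine}(b), there
is an $n_0$ such that every accepted word longer than $n_0$ contains a test that
does not pass. Choose an integer $N_0\ge1$ with $\xi^{n_0}\lambda N_0\ge Wn_0$.

Execute any $\Pi\in\mathcal L$ with $N\ge N_0$ and $L=-\lambda N$. We show that
$v\le0$ is preserved by every round. It holds initially. For a word of length
$n\le n_0$, (\ref{eq:u}) gives
\[
u\le(1-\xi^n)v+Wn-\xi^n\lambda N\le0.
\]
A longer word has a test with $d\le\kappa c$, and then
$\theta^c\le(1-\theta)^d$ by (\ref{eq:fair}). The coefficient of $v$ in
(\ref{eq:s}) is $1-\theta^{c+J+1}-(1-\theta)^{d+1}$, which is nonnegative. So by
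(\ref{eq:J}),
\[
s\le\theta^{c+J+1}H+(1-\theta)^{d+1}L
\le(1-\theta)^dN\bigl(\theta^{J+1}M-(1-\theta)\lambda\bigr)\le0.
\]
Thus $v(\Pi)\le0$ if $N\ge N_0$. If $N<N_0$, then $v(\Pi)\le H\le MN_0$. By
Lemma~\ref{lm:eval}(a), Min can keep the surplus of every prefix of stages 2--4
at most $MN_0$. The same bound holds trivially if Max never leaves stage 2 or 3.

In stage 1 of each episode, Min pushes $MN_0$ symbols. During that stage the
surplus rises by at most $MN_0$. Each symbol contributes
$1-\lambda-M\lambda\le-1$ in total, so the whole stage has surplus at most
$-MN_0$. Therefore each completed episode has surplus at most $0$, and each
prefix of the play has surplus at most $MN_0$. The limit superior of the average
weight is at most $\lambda$.

\medskip\noindent
\emph{Claim 2. If $\lambda<\rho$, then $\val(\mathcal G)\ge\lambda$.}

Here $\kappa<\kappa(\rho)$. By (\ref{eq:f}) and Lemma~\ref{lm:machine}(a), there
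are arbitrarily long accepted words in which all tests have margin $B$. Take one
of length $n$, and put
\[
N=\lceil\theta^{-2n}\rceil\le2\theta^{-2n},\qquad L=-2\lambda N.
\]
Then $H\ge N$ and $H-L\le(M+2)N$. Consider the round of this word, started with
$L\le v\le H/2$. We bound the three kinds of numbers in Lemma~\ref{lm:round}.

First, $H-v\ge N/2$. Second, at each test we have $c\le n$ and
$(1-\theta)^d\le\theta^c(1-\theta)^B$. So (\ref{eq:s}) and (\ref{eq:B}) give
\[
s-v\ \ge\ \theta^cN\Bigl(\frac{\theta^{J+1}}2-(1-\theta)^B(M+2)\Bigr)
\ \ge\ \frac{\theta^{c+J+1}N}4\ \ge\ \frac{\theta^{J+1-n}}4.
\]
Third, (\ref{eq:u}) and (\ref{eq:C}) give
\[
u-v\ \ge\ (A+1)n-\theta^{2n}(M+2)N\ \ge\ (A+1)n-2(M+2).
\]
If $n$ is large enough, all three bounds are at least $An$. The round then
raises $v$ by at least $An$.

Let $\Pi$ repeat this round until $v$ exceeds $H/2$ for the first time, say $m$
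times. Then $mAn\le H-L\le(M+2)N$, and (\ref{eq:W}) gives
$e|\Pi|\le e\ell nm\le N/4$. By Lemma~\ref{lm:eval}(b), Max can finish stages
2--4 with surplus at least
\[
v(\Pi)-e(|\Pi|+1)\ \ge\ N/2-N/4-e.
\]
This tends to infinity with $n$.

In each episode, after stage 1, Max chooses a word so long that the surplus of
the entire play will be nonnegative at the end of that episode. If Min pushes
forever in some stage 1, the average weight tends to $1$. Otherwise infinitely
many episodes are completed, and the average weight is at least $\lambda$ at the
end of each. In both cases its limit superior is at least $\lambda$.
\qed

\section{Conclusion}\label{sec:concl}

The dynamic leakage of a given run of a deterministic recursive Boolean program
can be computed \cite{CHS19}. We have shown that, for programs that read secrets
forever, the best long-run bound that a monitor can enforce admits no nontrivial
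approximation. This holds already for transparent programs. For them, and for
mean-payoff pushdown games with weights $0$ and $1$, we determined the exact set
of possible values and the exact degree of undecidability of the gap problem.
For constant-time programs that store secret data, the worst-case rate cannot be
approximated even when there is no monitor.

Three questions remain. (1) Our upper bound covers transparent programs only,
and we do not know the exact degree of undecidability for constant-time
programs. (2) Our games have many control states, and we do not know the least
number for which approximation becomes impossible. (3) It would be useful to
find restrictions on recursion, short of bounding its depth, under which the
rate of realistic programs can be approximated.

\end{document}
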